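# From half-space privacy to differential privacy for symmetric log-concave mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact one-dimensional condition decides whether symmetric log-concave noise makes a real-valued query $(\epsilon,\delta)$-differentially private. For a query with values in $\mathbb R^n$, the condition can be applied to every linear functional of the output. This test is necessary for privacy, but it can understate the required noise scale by a factor of order $\sqrt n$. We prove that it becomes sufficient after an inexpensive change of noise. For every symmetric log-concave $X$ there is a symmetric log-concave $X^\sharp$ with $\operatorname{Cov}X^\sharp\preceq C\psi_n^2\operatorname{Cov}X$ that is $(\epsilon,\delta)$-differentially private for every query, every $\epsilon\ge0$ and every $\delta\le1/4$ for which $X$ passes the test. Here $\psi_n$ is the Kannan–Lovász–Simonovits constant, so the factor is $O(\log n)$ uniformly in $\delta$. It is an absolute constant when $X$ is a linear image of independent symmetric log-concave variables. We do not give an efficient sampler for $X^\sharp$. However, for $0<\epsilon\le1$ and at the price of a larger $\delta$, it suffices to add a Gaussian to $X$ and rescale. Both results follow from a new coupling theorem: a large deviation of the mean of a symmetric log-concave vector can be realized by an approximate translation.

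## 1 INTRODUCTION

Published statistics can betray the people they describe, and a very simple test is often enough. Tracing attacks take the inner product of the published vector with a vector derived from a target record and compare it with a threshold (Dwork et al., 2015). Differential privacy (Dwork et al., 2006a,b) demands protection against all tests, and this is what makes it hard to verify for vector-valued noise.

In one dimension the difficulty disappears for the usual noise distributions. Balle and Wang (2018) gave a necessary and sufficient condition for the privacy of Gaussian noise. Vinterbo (2022) gave one for every symmetric log-concave density, using the fact that threshold tests are optimal for such noise.

Vinterbo's further aim was to carry this condition to vector-valued queries, so that the noise distribution could be chosen to minimize the mean squared error. The lemma that was to do so is invalid, and the revised paper withdraws it. The underlying question remains: how much of the privacy of log-concave noise in $\mathbb R^n$ is decided by one-dimensional conditions?

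We show that if the condition is imposed in every direction, it determines the attainable covariance up to a small factor that does not depend on the privacy parameters. Related work is described in Section 5.

### 1.1 Summary of findings

Let $X$ be symmetric and log-concave in $\mathbb R^n$ with covariance $\Sigma$. We call the mechanism $q(d)+X$ *half-space private* if every scalar mechanism $\langle\theta,q(d)+X\rangle$ meets the one-dimensional condition. Our main findings are

- Theorem 2, which converts half-space privacy into differential privacy with the same $\epsilon\ge0$ and the same $\delta\le1/4$. The new noise depends only on the law of $X$ and has covariance at most $C\psi_n^2\Sigma$.
- Theorem 3, which gives an explicit conversion for $0<\epsilon\le1$ and $r\ge2$. If $X$ is half-space $(\epsilon,\epsilon e^{-r^2})$-private, then a constant multiple of $X$ plus a Gaussian of covariance $\psi_n^2\Sigma$ is $(\epsilon,\epsilon e^{-r})$-differentially private. If the log-density of $X$ has bounded Hessian, rescaling $X$ is enough.
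- Theorem 4, the coupling theorem on which both rest.

As a consequence, for $0<\epsilon\le1$ and $0<\delta\le\epsilon e^{-4}$, one moment inequality per direction determines the least mean squared error of a symmetric log-concave mechanism up to a factor $C\psi_n^2$ (Corollary 1). We also obtain a covering estimate for centroid bodies (Corollary 2). Some change of the noise is necessary, and so is log-concavity (Remarks 2 and 3).

The known way to pass from one-dimensional information to a private mechanism keeps only the variances of the marginals (Edmonds et al., 2020; Nikolov and Tang, 2024). It multiplies the covariance by order $\log(1/\delta)$ if Gaussian noise is used, and by order $n$ if $K$-norm noise for an ellipsoid is used. Our factor is $O(\log n)$ for all $\delta$ at once, and the Kannan–Lovász–Simonovits (KLS) conjecture makes it an absolute constant.

## 2 PRELIMINARIES

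### 2.1 Log-concave densities

A random vector $X$ in $\mathbb R^n$ is *symmetric log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^n\to(-\infty,\infty]$ even and convex.

Throughout, $Z$ is a standard Gaussian vector independent of everything else, $\mathrm{KL}$ is relative entropy, and $\|T\|_p=(\mathrm E|T|^p)^{1/p}$. For symmetric matrices, $\preceq$ is the positive semidefinite order and $A_+$ is the positive part. The letter $C$ denotes an absolute constant that may change between occurrences. The absolute constants $C_1,C_2,C_3$ are fixed.

The *Cramér transform* and the *centroid bodies* of $X$ are
$$\Lambda^*(w)=\sup_\theta\Big(\langle\theta,w\rangle-\log\mathrm E\,e^{\langle\theta,X\rangle}\Big),\qquad 
\mathcal Z_p(X)=\{w:\ |\langle\theta,w\rangle|\le\|\langle\theta,X\rangle\|_p\ \text{for all }\theta\}.$$

**Definition 1.** The KLS constant $\psi_n\ge1$ is the least number such that
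$$\operatorname{Var}_\nu f\le\psi_n^2\int\langle\Sigma_\nu\nabla f,\nabla f\rangle\,d\nu\tag{1}$$
for all smooth $f$ and all log-concave densities $\nu$ on $\mathbb R^n$, where $\Sigma_\nu$ is the covariance of $\nu$.

Kannan, Lovász and Simonovits (1995) conjectured that $\psi_n$ is bounded, and Klartag (2023) proved $\psi_n^2\le C\log(n+1)$. This is the only bound on $\psi_n$ that we rely on. Any later improvement, up to the full conjecture, can be inserted into our statements unchanged.

### 2.2 Differential privacy

**Definition 2.** A noise vector $X$ is *$(\epsilon,\delta)$-private for the shift $v$* if
$$\Pr(X+v\in\mathcal A)\le e^\epsilon\Pr(X\in\mathcal A)+\delta$$
for all Borel sets $\mathcal A$. It is *half-space $(\epsilon,\delta)$-private for $v$* if this holds for all half-spaces $\mathcal A$.

For an $\mathbb R^n$-valued query $q$, the mechanism $q(d)+X$ is $(\epsilon,\delta)$-differentially private exactly when $X$ is $(\epsilon,\delta)$-private for every difference $q(d)-q(d')$ between neighboring databases. We do not measure these differences by a fixed norm. Instead we use the *directional sensitivity*
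$$\Delta(\theta)=\sup_{d,d'\text{ neighboring}}|\langle\theta,q(d)-q(d')\rangle|,$$
which we assume to be finite.

## 3 THE ONE-DIMENSIONAL CONDITION

### 3.1 What the condition gives

Let $X$ be symmetric log-concave and let $F_\theta$ be the distribution function of $\langle\theta,X\rangle$. Half-space privacy for all differences of $q$ says that
$$F_\theta(\Delta(\theta)-t)-e^\epsilon F_\theta(-t)\le\delta\qquad\text{for all }\theta\ne0,\ t\in\mathbb R.\tag{2}$$
Each marginal of $X$ is symmetric log-concave. By Lemma 1 of Vinterbo (2022), only one value of $t$ needs to be checked for each $\theta$, and (2) holds exactly when all the scalar mechanisms $\langle\theta,q(d)+X\rangle$ are $(\epsilon,\delta)$-differentially private.

We use the condition through the following lemma.

**Lemma 1.** *Let $X$ be symmetric log-concave.*

*(a) Suppose $X$ is half-space $(\epsilon,\delta)$-private for $v$, and let $k\ge1$ be an integer with $\delta\sum_{i=0}^{k-1}e^{i\epsilon}\le1/4$. Then $\Pr(\langle\theta,X\rangle\ge k\langle\theta,v\rangle)\ge e^{-k\epsilon}/4$ for all $\theta$, and $\Lambda^*(kv)\le k\epsilon+\log4$.*

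*(b) If $p\ge2$ and $w\in\mathcal Z_p(X)$, then $\Lambda^*(w/2)\le3p$.*

**Remark 1.** For independent Subbotin noise with exponent $\gamma$ and $\ell_\gamma$-sensitivity $\Delta$, the withdrawn extension in Vinterbo (2022) amounts to checking (2) in the coordinate directions only. In the direction $n^{-1/2}(1,\dots,1)$ the noise has the same variance, but the sensitivity can be $n^{1/2-1/\gamma}\Delta$. So for $\gamma>2$ and large $n$, a half-space already refutes that extension. ◁

### 3.2 What the condition misses

**Remark 2 (the noise must be changed).** Let $X$ be uniform on $[-1,1]^n$, let $0<\delta\le1/4$, and put $v=\frac{\delta}{2\sqrt n}(1,\dots,1)$. A symmetric log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/(\sqrt2\sigma)$. Hence $X$ is half-space $(0,\delta)$-private for $v$.

On the other hand, $sX+v$ leaves the support of $sX$ with probability at least $1-e^{-\delta\sqrt n/(4s)}$. Whatever $\epsilon$ is, $(\epsilon,\delta)$-privacy of $sX$ therefore requires $s\ge\sqrt n/5$. ◁

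**Remark 3 (log-concavity is needed).** Let $0<\epsilon\le1$, let $U$ be a standard exponential variable, and put $X=\sqrt{2U}\,Z/\epsilon$. Every marginal in a unit direction is Laplace with scale $1/\epsilon$. So $X$ is half-space $(\epsilon,0)$-private for all $|v|\le1$, and $\mathrm E|X|^2=2n/\epsilon^2$. Noise that is $(\epsilon,0)$-private for these shifts has second moment of order at least $n^2/\epsilon^2$ (Hardt and Talwar, 2010). Without log-concavity, a conversion can thus cost a factor of order $n$. ◁

## 4 THE MULTIDIMENSIONAL CASE

### 4.1 Converting half-space privacy

Our main result is the following.

**Theorem 2.** *Let $X$ be symmetric log-concave in $\mathbb R^n$ with covariance $\Sigma$. There is a symmetric log-concave $X^\sharp$, depending only on the law of $X$, with*
$$\operatorname{Cov}X^\sharp\preceq C\psi_n^2\,\Sigma$$
*and the following property. For all $v\in\mathbb R^n$, $\epsilon\ge0$ and $0\le\delta\le1/4$, if $X$ is half-space $(\epsilon,\delta)$-private for $v$, then $X^\sharp$ is $(\epsilon,\delta)$-private for $v$.*

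In particular, $q(d)+X^\sharp$ is $(\epsilon,\delta)$-differentially private whenever (2) holds with $\delta\le1/4$.

The construction of $X^\sharp$ is not explicit. If a larger $\delta$ is acceptable, we can stay close to the given noise.

**Theorem 3.** *Let $X$ be symmetric log-concave in $\mathbb R^n$ with density $e^{-V}$ and covariance $\Sigma$. Let $0<\epsilon\le1$ and $r\ge2$, and suppose $X$ is half-space $(\epsilon,\epsilon e^{-r^2})$-private for $v$. Then each of the following is $(\epsilon,\epsilon e^{-r})$-private for $v$:*

*(a) the noise $C\,(X+\psi_n\Sigma^{1/2}Z)$;*

*(b) the noise $C\beta\psi_n^2X$, provided that $V\in C^2(\mathbb R^n)$ and $\nabla^2V\preceq\beta\Sigma^{-1}$ everywhere.*

### 4.2 Optimizing the mean squared error

The same construction replaces the privacy constraint in noise design by a constraint on one-dimensional moments.

**Corollary 1.** *Let $0<\epsilon\le1$, $p\ge4$ and $\delta=\epsilon e^{-p}$. Let $\mathrm{OPT}$ be the infimum of $\mathrm E|X|^2$ over the symmetric log-concave $X$ for which $q(d)+X$ is $(\epsilon,\delta)$-differentially private. Let $\mathrm M$ be the infimum of $\mathrm E|X|^2$ over the symmetric log-concave $X$ that satisfy*
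$$\|\langle\theta,X\rangle\|_p\ge\frac p\epsilon\,\Delta(\theta)\qquad\text{for all }\theta.\tag{3}$$
*Then $\mathrm M/121\le\mathrm{OPT}\le C\psi_n^2\,\mathrm M$.*

### 4.3 Large deviations as approximate translations

The number $\Lambda^*(w)$ is the least relative entropy needed to move the mean of $X$ to $w$. Privacy concerns a much more rigid change, the translation of the whole distribution by $w$. The next theorem connects the two.

**Theorem 4.** *Let $X$ be symmetric log-concave in $\mathbb R^n$ with covariance $\Sigma$, and suppose $p=\Lambda^*(2w)<\infty$. There is a random vector $D$, coupled with $X$, such that*
$$\mathrm{KL}(X+w+D\,\|\,X)\le Cp\qquad\text{and}\qquad\mathrm E\langle\Sigma^{-1}D,D\rangle\le C\psi_n^2\,p.$$

The point is that the second bound is linear in $p$. The quantity $\langle\Sigma^{-1}w,w\rangle$ can be of order $p^2$, as it is for Laplace noise.

**Remark 4.** Suppose $X$ is a linear image of any finite number of independent symmetric log-concave real variables, as in a matrix mechanism. Then $\psi_n$ can be replaced by the absolute constant $\psi_1$ in Theorems 2, 3 and 4. ◁

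Theorem 4 also has a geometric consequence.

**Corollary 2.** *Let $X$ be as in Theorem 4. For every norm $\|\cdot\|$ on $\mathbb R^n$ and every $p\ge2$, the body $\mathcal Z_p(X)$ can be covered by $e^{Cp}$ balls of radius $16\,\mathrm E\|X+\psi_n\Sigma^{1/2}Z\|$.*

The generalized dual Sudakov conjecture of Mendelson, Milman and Paouris (2019) asks for such a bound without the Gaussian term. We do not remove that term.

## 5 BACKGROUND AND OTHER RELATED WORKS

Edmonds et al. (2020) and Nikolov and Tang (2024) bound the variance of a private mechanism from below in every direction and deduce that correlated Gaussian noise is nearly optimal. This is the closest earlier use of one-dimensional information. It needs no log-concavity, but it discards the tails of the marginals and loses $\log(1/\delta)$ in variance. Privacy against restricted adversaries, including linear ones, was studied by Chaudhuri et al. (2019).

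Awan and Dong (2022) show that one-dimensional privacy curves of log-concave noise extend exactly to independent coordinates under $\ell_1$-sensitivity. Dong et al. (2021) prove a central limit theorem for the privacy of a class of high-dimensional noise distributions and relate privacy to Fisher information. Wei et al. (2026) study the asymptotic optimality of Gaussian noise under Euclidean sensitivity.

Several ingredients of our proofs have precedents.

- Latała and Wojtaszczyk (2008) relate centroid bodies to the Cramér transform, and Lemma 1(b) is of this kind.
- Bobkov (1999) derives shift inequalities from the score, as we do in Lemma 9.
- Cordero-Erausquin (2017) proves transport inequalities modulo translation for log-concave measures. Their cost grows linearly at large distances, whereas Theorem 4 needs quadratic cost. Klartag and Lehec (2025b) use couplings of exponential tilts.
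- Fisher information inside convex bodies is central to the recent work of Colbrook and Stepaniants (2026) and of the preprint arXiv:2612.43060. The latter uses a geometric average of independent copies, as does our Lemma 10.
- Lemma 11 rests on the moment measures of Cordero-Erausquin and Klartag (2015). Its covariance bound is a relative of the Brascamp–Lieb step in Cordero-Erausquin et al. (2024).

## 6 SUMMARY AND DISCUSSION

The one-dimensional condition does not certify a given log-concave noise in $\mathbb R^n$, even when it is imposed in every direction. For $\delta\le1/4$ it does certify that there is private noise with nearly the same covariance. In this sense, linear attacks account for the cost of privacy within the symmetric log-concave class, up to a factor $C\psi_n^2$.

Three limitations remain. First, for general $X$ and a single $\delta\ge n^{-O(1)}$, Klartag's bound on $\psi_n$ gives no gain over a Gaussian replacement. With that bound, the gain is for smaller $\delta$, for the noises of Remark 4, and in having one noise for all privacy parameters. Second, Theorem 2 controls the covariance only and provides no efficient sampler. Third, the explicit noise of Theorem 3 replaces $\log(\epsilon/\delta)$ by its square root. We do not know whether this loss is necessary.

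## A POSTPONED PROOFS

We list the known results we need and prove Lemma 1. We then prove Theorem 4, on which the remaining proofs depend.

### A.1 Important known results we use

Write $h$ for differential entropy. We use without further comment the data processing and Cramér–Rao inequalities, and the fact that log-concavity is preserved by marginals, convolutions and weak limits. We also use the Gibbs inequalities
$$h(\pi)\le\int f\,d\pi+\log\int e^{-f}dx,\qquad-\log\int e^{-f}d\nu\le\mathrm{KL}(\pi\|\nu)+\int f\,d\pi.$$

**(K1)** If $T$ is real, symmetric and log-concave and $p\ge2$, then $\|T\|_{2p}\le2\|T\|_p$ (see Latała and Wojtaszczyk, 2008).

**(K2)** There is an absolute constant $L$ such that every log-concave density $\nu$ on $\mathbb R^i$ satisfies $\sup\nu\le L^i(\det\Sigma_\nu)^{-1/2}$ (Klartag and Lehec, 2025a).

**(K3)** Say that $\nu$ has Poincaré constant at most $B$ if $\operatorname{Var}_\nu f\le B\int|\nabla f|^2d\nu$ for all smooth $f$. Then
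$$W_2(\pi,\nu)\le2\sqrt{B\,\chi^2(\pi\|\nu)},$$
by Cauchy–Schwarz and the inequality $W_2(\pi,\nu)\le2\|\pi-\nu\|_{\dot H^{-1}(\nu)}$ of Peyre (2018). Moreover, $\|f-\mathrm Ef\|_r\le Cr\sqrt B\,\|\nabla f\|_r$ for $r\ge2$ (see Milman, 2009). The Poincaré constant of a sum of independent vectors is at most the sum of their constants. That of a product measure is the maximum over the factors.

**(K4)** For smooth Lipschitz $f$, with expectations taken at $Z$, the Gaussian logarithmic Sobolev inequality and the Maurey–Pisier inequality (Pisier, 1986) state that
$$\operatorname{Ent}(e^f)\le\tfrac12\mathrm E\,|\nabla f|^2e^f,\qquad\mathrm E\,e^{f-\mathrm Ef}\le\mathrm E\,e^{\pi^2|\nabla f|^2/8}.$$

**(K5)** (Cordero-Erausquin and Klartag, 2015.) Let $\Xi$ be an integrable, centered random vector that is not supported on a hyperplane. There is an essentially continuous convex $\varphi$, unique up to translation, such that $e^{-\varphi}$ is the density of a vector $W$ and $\nabla\varphi(W)$ has the law of $\Xi$. Essential continuity implies that $e^{-\varphi}$ is absolutely continuous on almost every line in any given direction. For every convex $\varphi_1$ with $0<\int e^{-\varphi_1}<\infty$,
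$$\log\int e^{-\varphi_1}\le\mathrm E\,[\varphi_1^*(\Xi)-\varphi^*(\Xi)],$$
where $^*$ denotes the Legendre transform.

### A.2 Proofs from Section 3

***Proof of Lemma 1.*** Let $T=\langle\theta,X\rangle$. Note that $\log\mathrm Ee^T\ge t+\log\Pr(T\ge t)$ for every $t$.

(a) Put $a=\langle\theta,v\rangle$. Half-space privacy gives $\Pr(T\ge ia)\le e^\epsilon\Pr(T\ge(i+1)a)+\delta$. Iterating from $i=0$ yields
$$\tfrac12\le e^{k\epsilon}\Pr(T\ge ka)+\tfrac14.$$
This is the tail bound. Taking $t=ka$ gives the bound on $\Lambda^*$.

(b) The Paley–Zygmund inequality for $|T|^p$, together with (K1) and symmetry, gives
$$\Pr\big(T\ge\tfrac12\|T\|_p\big)\ge\tfrac12(1-2^{-p})^24^{-p}\ge e^{-3p}.$$
Now take $t=\frac12\|T\|_p\ge\langle\theta,w/2\rangle$. ∎

### A.3 Proof of Theorem 4

The proof can be outlined as follows. An exponential tilt moves the mean of $X$ to $w$ at low cost, but it may inflate the covariance. Lemma 5 shows that this happens in few directions. Lemma 7 removes the inflation by a short chain of log-concave densities with the same mean. Lemma 6 turns such a chain into a coupling.

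In Lemmas 5 and 6, $\mu$ is a symmetric log-concave density on $\mathbb R^n$ with $\Sigma_\mu\preceq I$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues and put
$$J(\nu,\nu')=\mathrm{KL}(\nu\|\nu')+\mathrm{KL}(\nu'\|\nu).$$

**Lemma 5 (Few large eigenvalues).** *If $\nu$ is a log-concave density with $\mathrm{KL}(\nu\|\mu)\le p$, then $\lambda_i(\Sigma_\nu)\le C_1(1+p^2/i^2)$ for all $i$.*

***Proof.*** Project onto the span of the top $i$ eigenvectors of $\Sigma_\nu$. Let $\tilde\nu$ and $e^{-U}$ be the marginals of $\nu$ and $\mu$. Since $U$ is even and convex, $U(0)\le h(e^{-U})\le\frac i2\log(2\pi e)$. By (K2),
$$H:=h(\tilde\nu)-U(0)\ge\frac i2\log\frac{\lambda_i}{2\pi eL^2}.$$

For $0<b\le1$, convexity gives $b(U(x)-U(0))\ge U(bx)-U(0)$. Hence $\int e^{-b(U-U(0))}\le b^{-i}e^{U(0)}$. Also,
$$\int(U-U(0))\,d\tilde\nu=\mathrm{KL}(\tilde\nu\|e^{-U})+H\le p+H.$$
The Gibbs inequality now gives $H\le b(p+H)+i\log(1/b)$. With $b=i/(2i+p)\le1/2$, we get
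$$\frac Hi\le\frac{1+\log(1/b)}{1-b}\le\log\Big(2+\frac pi\Big)+3.$$
Comparing the two bounds on $H$ proves the lemma. ∎

For a log-concave density $\nu$, let $\bar\nu$ be its translate with mean zero. Let $\rho(\nu)$ be the $W_2$ distance between $\mu$ and $\bar\nu$ in the norm $x\mapsto\langle(I+\Sigma_\nu)^{-1}x,x\rangle^{1/2}$. The norm depends on $\nu$, which lets us pass through densities with large covariance.

If $D$ is the difference of an optimally coupled pair, then $\mathrm E\,DD^\top\preceq2(I+\Sigma_\nu)$. So the matrix
$$R_\nu=(I+\Sigma_\nu)^{-1/2}\,\mathrm E[DD^\top]\,(I+\Sigma_\nu)^{-1/2}\quad\text{satisfies}\quad0\preceq R_\nu\preceq2I,\quad\operatorname{tr}R_\nu=\rho(\nu)^2.\tag{4}$$

**Lemma 6 (Coupling along a chain).** *Let $\nu_0,\nu_1$ be log-concave densities with the same compact support, on which $U=\log(\nu_1/\nu_0)$ is bounded. Then*
$$\rho(\nu_1)\le\rho(\nu_0)+4\psi_n\sqrt{J(\nu_0,\nu_1)}.$$

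***Proof.*** The densities $\nu_s\propto e^{sU}\nu_0$, $0\le s\le1$, are log-concave. Let $m_s$ and $\Sigma_s$ be their means and covariances. Put $Q_s=(I+\Sigma_s)^{-1}$ and $\sigma_s^2=\operatorname{Var}_{\nu_s}U$. Then
$$\int_0^1\sigma_s^2\,ds=\int U\,d\nu_1-\int U\,d\nu_0=J(\nu_0,\nu_1).$$
We compare $s$ with $s+t$ for small $t>0$. All error terms are uniform in $s$, because $U$ and the support are bounded.

*Changing the norm.* For a symmetric matrix $M$, let $f(x)=\langle MQ_s^{1/2}(x-m_s),Q_s^{1/2}(x-m_s)\rangle$. Since $Q_s^{1/2}\Sigma_sQ_s^{1/2}\preceq I$, inequality (1) gives $\operatorname{Var}_{\nu_s}f\le4\psi_n^2|M|_{\rm HS}^2$, where $|\cdot|_{\rm HS}$ is the Hilbert–Schmidt norm. Therefore
$$\operatorname{tr}\big(MQ_s^{1/2}\Sigma_s'Q_s^{1/2}\big)=\operatorname{Cov}_{\nu_s}(f,U)\le2\psi_n\sigma_s|M|_{\rm HS}.$$
As $Q_s'=-Q_s\Sigma_s'Q_s$, it follows that
$$e_t:=\big|Q_s^{-1/2}Q_{s+t}Q_s^{-1/2}-I\big|_{\rm HS}\le2\psi_n\sigma_st+o(t).$$
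By (4), $|R_{\nu_s}|_{\rm HS}\le\sqrt2\rho(\nu_s)$. So the optimal coupling of $\mu$ and $\bar\nu_s$, measured in the norm given by $Q_{s+t}$, has squared cost at most
$$\rho(\nu_s)^2+\sqrt2\,\rho(\nu_s)e_t\le\big(\rho(\nu_s)+e_t/\sqrt2\big)^2.$$

*Changing the density.* In the norm given by $Q_{s+t}$, the density $\nu_{s+t}$ has Poincaré constant at most $\psi_n^2$. By (K3), its distance from $\nu_s$ is at most
$$2\psi_n\sqrt{\chi^2(\nu_s\|\nu_{s+t})}=2\psi_n\sigma_st+o(t).$$
Centering both densities does not increase this distance.

The triangle inequality gives $\rho(\nu_{s+t})\le\rho(\nu_s)+(2+\sqrt2)\psi_n\sigma_st+o(t)$. Sum over a partition of $[0,1]$, let its mesh tend to zero, and apply Cauchy–Schwarz. ∎

**Lemma 7 (Removing large eigenvalues).** *Let $p>0$ and $c=2C_1$. Let $\nu_0$ be a compactly supported log-concave density with $\lambda_i(\Sigma_{\nu_0})\le C_1(1+p^2/i^2)$ for all $i$. There are log-concave densities $\nu_1,\dots,\nu_N$ with the same mean as $\nu_0$, each equal to $\nu_0$ times the exponential of a quadratic polynomial, such that*
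$$\sum_{k<N}\sqrt{J(\nu_k,\nu_{k+1})}\le C\sqrt p,\qquad\mathrm{KL}(\nu_N\|\nu_0)+\operatorname{tr}(\Sigma_{\nu_N}-cI)_+\le Cp.$$

***Proof.*** Translate so that $\nu_0$ has mean zero, and write $\Sigma_0$ for its covariance. For a symmetric matrix $A$ put
$$g(A)=\max_b\Big(-\log\int e^{\langle b,x\rangle-\langle Ax,x\rangle}d\nu_0(x)\Big).$$
The origin is interior to the support, so the maximizer $b$ exists, is unique, and depends smoothly on $A$. The corresponding density $\nu_A\propto e^{\langle b,x\rangle-\langle Ax,x\rangle}\nu_0$ has mean zero, and it is log-concave when $A\succeq0$. Writing $\Sigma_A$ for its covariance, direct computation gives
$$\nabla g(A)=\Sigma_A,\qquad g(A)=\mathrm{KL}(\nu_A\|\nu_0)+\operatorname{tr}(A\Sigma_A),\qquad J(\nu_A,\nu_{A'})=\operatorname{tr}\big((A'-A)(\Sigma_A-\Sigma_{A'})\big).\tag{5}$$

*Step 1: a bound on $g$.* Fix $A\succeq0$ with its maximizer $b$, and let $M=A^{1/2}\Sigma_0A^{1/2}$. By Prékopa's theorem, the function
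$$H(z)=-\log\int e^{\langle b,x-z\rangle-\langle A(x-z),x-z\rangle}d\nu_0(x)$$
is convex. Let $X_0\sim\nu_0$, $O=A^{1/2}X_0+Z$ and $\hat X=\Sigma_0A^{1/2}(I+M)^{-1}O$. Since $\mathrm E\hat X=0$, we have $g(A)=H(0)\le\mathrm EH(\hat X)$.

Apply the Gibbs inequality with the conditional law of $X_0$ given $O$. The term containing $b$ has mean zero, and the averaged relative entropy is the mutual information $I(X_0;O)$. Hence
$$g(A)\le I(X_0;O)+\mathrm E|A^{1/2}(X_0-\hat X)|^2\le\tfrac12\log\det(I+M)+\operatorname{tr}\big(M(I+M)^{-1}\big)\le2\log\det(I+M).$$

Let $\Gamma=(\Sigma_0-C_1I)_+$, so that $\Sigma_0\preceq C_1I+\Gamma$ and $\lambda_i(\Gamma)\le C_1p^2/i^2$. If $0\preceq A\preceq\tau I$, concavity and monotonicity of $\log\det$ give
$$\log\det(I+M)\le C_1\operatorname{tr}A+\log\det(I+A^{1/2}\Gamma A^{1/2})\le C_1\operatorname{tr}A+\log\det(I+\tau\Gamma).$$
Since $\int_0^\infty\log(1+a^2/x^2)\,dx=\pi a$, we conclude that
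$$g(A)-c\operatorname{tr}A\le2\pi p\sqrt{C_1\tau}\qquad\text{for }0\preceq A\preceq\tau I.\tag{6}$$

*Step 2: the chain.* Let $A_\tau$ maximize the left side of (6) over $0\preceq A\preceq\tau I$. Put $S_\tau=\Sigma_{A_\tau}-cI$ and $\phi_\tau=\operatorname{tr}(S_\tau)_+$. By first-order optimality, $A_\tau$ also maximizes $\operatorname{tr}(AS_\tau)$ over this set, and that maximum is $\tau\phi_\tau$. So (5) and (6) give
$$\mathrm{KL}(\nu_{A_\tau}\|\nu_0)+\tau\phi_\tau\le Cp\sqrt\tau.\tag{7}$$
They also give
$$J(\nu_{A_\tau},\nu_{A_{2\tau}})=\operatorname{tr}(A_{2\tau}S_\tau)+\operatorname{tr}(A_\tau S_{2\tau})-\tau\phi_\tau-2\tau\phi_{2\tau}\le\tau\phi_\tau-\tau\phi_{2\tau}\le Cp\sqrt\tau.$$

Let $\nu_k=\nu_{A_\tau}$ with $\tau=2^{k-N}$, for $1\le k\le N$. By (5), the first link satisfies $J(\nu_0,\nu_1)\le2^{1-N}\operatorname{tr}\Sigma_0$, which is at most $p$ for large $N$. The bounds on $\sqrt J$ for the other links form a geometric series with sum at most $C\sqrt p$. The remaining claim is (7) with $\tau=1$. ∎

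***Proof of Theorem 4.*** The statement is invariant under invertible linear maps, so let $\Sigma=I$. We may assume $w\ne0$, so that $p>0$. Finiteness of $\Lambda^*(2w)$ forces $2w$ to be interior to the support. Otherwise $\langle\theta,X-2w\rangle<0$ almost surely for some $\theta$, and the supremum along $t\theta$ is infinite.

*Compact support.* Suppose first that $X\sim\mu$ has compact support. In this step we only assume $\Sigma_\mu\preceq I$ and $\Lambda^*(2w)\le p$. Let $\nu_0\propto e^{\langle\xi,x\rangle}\mu$ be the tilt with mean $w$. Then
$$\mathrm{KL}(\nu_0\|\mu)=\langle\xi,w\rangle-\log\mathrm Ee^{\langle\xi,X\rangle},\qquad J(\mu,\nu_0)=\langle\xi,w\rangle.$$
These are nonnegative and their sum is at most $\Lambda^*(2w)$, so each is at most $p$.

By Lemma 5 we may apply Lemma 7 to $\nu_0$. Let $\nu=\nu_N$. Because $\nu$ has mean $w$,
$$\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu\|\nu_0)+\mathrm{KL}(\nu_0\|\mu)\le Cp.$$
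Since $\rho(\mu)=0$, Lemma 6 applied along $\mu,\nu_0,\dots,\nu_N$ gives $\rho(\nu)\le C\psi_n\sqrt p$. Take the optimal coupling, written as $X+w+D\sim\nu$. By (4),
$$\mathrm E|D|^2=\operatorname{tr}\big((I+\Sigma_\nu)R_\nu\big)\le(1+c)\rho(\nu)^2+2\operatorname{tr}(\Sigma_\nu-cI)_+\le C\psi_n^2p.$$

*General support.* Let $X_R$ be $X$ conditioned on $|X|\le R$. The continuous functions
$$\theta\mapsto\langle\theta,2w\rangle-\log\mathrm E\big[e^{\langle\theta,X\rangle};\,|X|\le R\big]$$
decrease as $R$ grows. For large $R$ their superlevel sets are compact, because $2w$ is interior to the support. Their maxima therefore converge to $p$.

So for large $R$ we have $\Lambda^*_{X_R}(2w)\le2p$, $\operatorname{Cov}X_R\preceq2I$, $W_2^2(X,X_R)\le p$ and $-\log\Pr(|X|\le R)\le p$. Apply the compact case to $X_R/\sqrt2$ and $w/\sqrt2$, scale back, and glue the resulting coupling to an optimal coupling of $X$ and $X_R$. ∎

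***Proof of Remark 4.*** Write $X=A\xi$, where the coordinates of $\xi$ are independent with unit variance, and normalize so that $AA^\top=I$. By convex duality there is $u$ with $Au=w$ and $\Lambda_X^*(2w)=\sum_i\Lambda^*_{\xi_i}(2u_i)$. Apply Theorem 4 independently to each coordinate, and then apply the contraction $A$. This gives Theorem 4 with $\psi_1$.

The Poincaré constant of $X$ is also at most $\psi_1^2$. The proofs below use $\psi_n$ only through these two facts and $\psi_n\ge1$. ∎

### A.4 Proofs from Section 4.1

Lemma 8 uses the coupling to bound the mean privacy loss of a smoothed noise. Lemma 9 shows that a tail bound on the score, the gradient of the negative log-density, implies privacy. To pass from a mean to a tail, we average the score over $X$, which leaves a function of a Gaussian vector (Lemma 10). We then build a noise with a prescribed score (Lemma 11).

Let $\Phi$ be a $C^2$ function with $0\preceq\nabla^2\Phi\preceq I$, and fix $w$. Put
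$$F_\pm(y)=\Phi(y\pm w)-\Phi(y),\qquad b_\pm=F_\pm\mp\langle\nabla\Phi,w\rangle\ge0,\qquad j=F_++F_-=b_++b_-.$$
The co-coercivity inequality for smooth convex functions says that $|\nabla F_\pm|^2\le2b_\pm$. Consequently,
$$\langle\nabla\Phi,w\rangle\le F_+,\qquad|\nabla F_+|^2\le2b_+\le2j,\qquad|\nabla j|^2\le4j,\qquad0\le j\le|w|^2.\tag{8}$$

**Lemma 8 (Mean privacy loss).** *Let $Y$ be symmetric with density $e^{-V}$, where $0\preceq\nabla^2V\preceq I$. Put $K(w)=\mathrm{KL}(Y+w\|Y)=\mathrm E[V(Y+w)-V(Y)]$. For every square-integrable $D$ coupled with $Y$,*
$$K(w)\le2\,\mathrm{KL}(Y+w+D\|Y)+3\,\mathrm E|D|^2.$$

***Proof.*** Use (8) with $\Phi=V$. We may assume that the relative entropy on the right is finite. Entropy is translation invariant, so
$$\mathrm EF_+(Y+D)=\mathrm{KL}(Y+w+D\|Y)-\mathrm{KL}(Y+D\|Y)\le\mathrm{KL}(Y+w+D\|Y).$$
We have $\nabla^2F_+\succeq-I$. Since $\mathrm E\nabla V(Y)=0$, we also have $\mathrm E|\nabla F_+(Y)|^2\le2K(w)$. Therefore
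$$K(w)=\mathrm EF_+(Y)\le\mathrm EF_+(Y+D)+\sqrt{2K(w)\,\mathrm E|D|^2}+\tfrac12\mathrm E|D|^2.$$
Bound the square root by $K(w)/2+\mathrm E|D|^2$ and rearrange. ∎

**Remark 5 (Setup).** Choose coordinates in which $\Sigma=\psi_n^{-2}I$, and let $Y=X+Z$. Its density $e^{-V_Y}$ is smooth, even and log-concave, and $\nabla^2V_Y(y)=I-\operatorname{Cov}(X\mid Y=y)\preceq I$.

In these coordinates Theorem 4 gives $\mathrm E|D|^2\le C\Lambda^*(2w)$. Adding $Z$ does not increase relative entropy. So Lemma 8 yields an absolute constant $C_2\ge1$ with
$$K(w)=\mathrm{KL}(Y+w\|Y)\le C_2\Lambda^*(2w)\qquad\text{for all }w,\tag{9}$$
where $\Lambda^*$ is the Cramér transform of $X$. ◁

**Lemma 9 (From the score to privacy).** *Let $W$ have a log-concave density $e^{-\varphi}$ that is absolutely continuous on almost every line parallel to $v$. Then for all $\epsilon\ge0$ and Borel sets $\mathcal A$,*
$$\Pr(W+v\in\mathcal A)\le e^\epsilon\Big[\Pr(W\in\mathcal A)+\mathrm E\big(\langle\nabla\varphi(W),v\rangle-\epsilon\big)_+\Big].$$

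***Proof.*** Call the expectation $\eta$. The function $u(t)=\Pr(W+tv\in\mathcal A)$ is absolutely continuous, with
$$u'(t)=\mathrm E\big[\langle\nabla\varphi(W),v\rangle;\,W+tv\in\mathcal A\big]\le\epsilon u(t)+\eta.$$
Grönwall's inequality gives $u(1)\le e^\epsilon(u(0)+\eta)$. ∎

**Lemma 10 (A score with light tails).** *In the setting of Remark 5, there is a symmetric square-integrable random vector $\Xi$ with the following properties.*

*(a) $\log\mathrm E\,e^{\langle\Xi,w\rangle/4}\le K(w)$ for all $w$.*

*(b) For every $\theta$ there is a random variable $T_\theta$ with $\|T_\theta\|_2\le12|\theta|$ such that $\mathrm E\,\partial_\theta f(\Xi)=\mathrm E[f(\Xi)T_\theta]$ for all bounded $C^1$ functions $f$ with bounded gradient.*

***Proof.*** Let $\Phi(z)=\mathrm EV_Y(X+z)$. This function is even, it satisfies $0\preceq\nabla^2\Phi\preceq I$, and $\mathrm E[\Phi(Z\pm w)-\Phi(Z)]=K(w)$. By the Cramér–Rao inequality,
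$$\mathrm E\nabla^2\Phi(Z)=\mathrm E\nabla^2V_Y(Y)\succeq(\operatorname{Cov}Y)^{-1}\succeq I/2.\tag{10}$$
Let $Z_0,Z_1,\dots$ be independent standard Gaussian vectors, and define
$$\Xi=\sum_{k\ge0}a_k\nabla\Phi(Z_k),\qquad a_k=\tfrac14\big(\tfrac34\big)^k.$$
The series converges in $L^2$ because $|\nabla\Phi(z)|\le|z|$.

(a) The weights sum to one, so by convexity it suffices to treat $\nabla\Phi(Z)$. Use (8), with all functions evaluated at $Z$. Then $\mathrm EF_+=K(w)$ and $\mathrm Ej=2K(w)$.

Let $H(t)=\log\mathrm Ee^{tj}$. The logarithmic Sobolev inequality and $|\nabla j|^2\le4j$ give $tH'-H\le2t^2H'$, that is, $(H/t)'\le2H'$. Integrating gives $H(t)\le2tK(w)/(1-2t)$ for $0<t<1/2$, so $H(1/6)\le K(w)/2$.

Now apply the Maurey–Pisier inequality to $F_+/4$. Since $\pi^2|\nabla F_+/4|^2/8\le j/6$,
$$\log\mathrm E\,e^{\langle\nabla\Phi(Z),w\rangle/4}\le\log\mathrm E\,e^{F_+/4}\le K(w)/4+H(1/6)\le K(w).$$

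(b) Put $u_0=\theta$ and $u_{k+1}=(I-\nabla^2\Phi(Z_k))u_k$. Then $u_k$ depends only on $Z_0,\dots,Z_{k-1}$. Since $(I-\nabla^2\Phi)^2\preceq I-\nabla^2\Phi$, inequality (10) gives $\mathrm E|u_k|^2\le2^{-k}|\theta|^2$.

Gaussian integration by parts in $Z_k$ yields
$$\mathrm E\big[f(\Xi)\langle Z_k,u_k\rangle\big]=a_k\,\mathrm E\langle\nabla f(\Xi),u_k-u_{k+1}\rangle.$$
After division by $a_k$, the right sides telescope to $\mathrm E\,\partial_\theta f(\Xi)$. So we can take $T_\theta=\sum_k\langle Z_k,u_k\rangle/a_k$. Its terms are orthogonal, and therefore
$$\mathrm ET_\theta^2\le16|\theta|^2\sum_{k\ge0}(8/9)^k=144|\theta|^2.\qquad∎$$

**Lemma 11 (Noise with a prescribed score).** *Let $\Xi$ be symmetric and square-integrable, with property (b) of Lemma 10. There is a symmetric log-concave $W$ with $\operatorname{Cov}W\preceq144I$ such that, for all $v$, all $\epsilon\ge0$ and all Borel sets $\mathcal A$,*
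$$\Pr(W+v\in\mathcal A)\le e^\epsilon\big[\Pr(W\in\mathcal A)+\mathrm E(\langle\Xi,v\rangle-\epsilon)_+\big].\tag{11}$$

***Proof.*** For $\eta>0$, let $\Xi_\eta=\Xi+\eta Z$. Take $\varphi$ and $W_\eta\sim e^{-\varphi}$ from (K5), translated so that $\mathrm EW_\eta=0$ and coupled so that $\nabla\varphi(W_\eta)=\Xi_\eta$. By uniqueness, $\varphi$ is even. Since $\Xi_\eta$ has a positive density, $\varphi^*$ is finite everywhere and $W_\eta=\nabla\varphi^*(\Xi_\eta)$ almost surely.

Fix a unit vector $\theta$. The likelihood ratio of $\Xi_\eta+s\theta$ with respect to $\Xi_\eta$, evaluated at $\Xi_\eta$, is
$$L_s=\mathrm E\big[\exp\big(s\langle Z,\theta\rangle/\eta-s^2/(2\eta^2)\big)\,\big|\,\Xi_\eta\big].$$
Hence $(L_s-1)/s$ converges in $L^2$ to $\mathrm E[\langle Z,\theta\rangle/\eta\mid\Xi_\eta]$ as $s\to0$. Both $\langle Z,\theta\rangle/\eta$ and $T_\theta$ integrate against $f(\Xi_\eta)$ to give $\mathrm E\,\partial_\theta f(\Xi_\eta)$. So the limit equals $\mathrm E[T_\theta\mid\Xi_\eta]$, and
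$$\|L_s-1\|_2\le12s+o(s)\qquad\text{as }s\downarrow0.$$

Apply the inequality in (K5) to $\varphi_1=\varphi-t\langle\theta,\cdot\rangle$, whose Legendre transform is $\varphi^*(\cdot+t\theta)$. With $\sigma=\|\langle\theta,W_\eta\rangle\|_2$ and small $t>0$, we get
$$\log\mathrm Ee^{t\langle\theta,W_\eta\rangle}\le\int_0^t\mathrm E\,\partial_\theta\varphi^*(\Xi_\eta+s\theta)\,ds=\int_0^t\mathrm E\big[\langle\theta,W_\eta\rangle(L_s-1)\big]ds\le6\sigma t^2+o(t^2).$$
The left side is $\sigma^2t^2/2+o(t^2)$. Thus $\sigma\le12$, that is, $\operatorname{Cov}W_\eta\preceq144I$.

By Lemma 9, the pair $(W_\eta,\Xi_\eta)$ satisfies (11). The laws of $W_\eta$ are tight. Let $W$ be a weak limit along a sequence $\eta\to0$. Its law is symmetric and log-concave, with covariance at most $144I$.

Inequality (11) for all Borel sets is equivalent to the same inequality for all continuous test functions with values in $[0,1]$, so it passes to the limit. With $\epsilon=0$ and small $v$, it shows that $W$ is not supported on a hyperplane. Hence $W$ has a density. ∎

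***Proof of Theorem 2.*** Work in the coordinates of Remark 5. Take $\Xi$ from Lemma 10 and $W$ from Lemma 11, and set
$$X^\sharp=256\,C_2W.$$
Then $\operatorname{Cov}X^\sharp\preceq CI=C\psi_n^2\Sigma$.

Given $v$, put $S=\langle\Xi,v\rangle/(8C_2)$. By (11), $X^\sharp$ is $(\epsilon,\delta)$-private for $v$ as soon as
$$\mathrm E(S/32-\epsilon)_+\le\delta e^{-\epsilon}.\tag{12}$$
Lemma 10(a) with $w=kv/2$, together with (9) and Jensen's inequality, gives $\log\mathrm Ee^{kS}\le\Lambda^*(kv)$ for every real $k>0$. Since $x_+\le e^x$, it follows that
$$\mathrm E(S-a)_+\le k^{-1}\exp\big(\Lambda^*(kv)-ka\big)\qquad\text{for all }a\text{ and all }k>0.\tag{13}$$

Suppose $X$ is half-space $(\epsilon,\delta)$-private for $v$, with $0<\delta\le1/4$. Let $k\ge1$ be the largest integer admissible in Lemma 1(a). Maximality gives $\delta(k+1)e^{k\epsilon}>1/4$, so $e^{-k\epsilon}/k<8\delta$. By Lemma 1(a) and (13),
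$$\mathrm E(S-3\epsilon)_+\le4e^{-2k\epsilon}/k\le32\,\delta e^{-\epsilon}.$$
This implies (12). The case $\delta=0$ follows by letting $\delta\downarrow0$, since $X^\sharp$ does not depend on $\delta$. ∎

***Proof of Theorem 3.*** In case (a), use the coordinates and the vector $Y$ of Remark 5, and put $B=2$. In case (b), choose coordinates with $\Sigma=\beta I$, and put $Y=X$ and $B=\beta\psi_n^2$. Here $\beta\ge1$ by the Cramér–Rao inequality.

In both cases $0\preceq\nabla^2V_Y\preceq I$, and $Y$ has Poincaré constant at most $B$. Theorem 4 and Lemma 8 give $K(w)\le CB\Lambda^*(2w)$. We show that an absolute multiple of $BY$ is private.

Let $p=r^2\ge4$, $\delta=\epsilon e^{-p}$ and $k=\lceil p/(4\epsilon)\rceil$. Then $k\epsilon\le p/4+1$, so
$$\delta\sum_{i<k}e^{i\epsilon}\le e^{k\epsilon-p}\le\tfrac14\qquad\text{and}\qquad k\epsilon+\log4\le p.\tag{14}$$
By Lemma 1(a), the shift $w=kv/2$ satisfies $K(w)\le CBp$.

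Use (8) with $\Phi=V_Y$, with all functions evaluated at $Y$. The function $\sqrt j$ is $1$-Lipschitz and $\mathrm Ej=2K(w)$. Two applications of (K3) give
$$\|\sqrt j\|_r\le\sqrt{2K(w)}+Cr\sqrt B\le Cr\sqrt B,\qquad\|F_+\|_r\le K(w)+Cr\sqrt B\,\|\sqrt j\|_r\le CBp.$$
Since $\langle\nabla V_Y,v\rangle\le2F_+/k$, we obtain $\|\langle\nabla V_Y(Y),v\rangle_+\|_r\le C_3B\epsilon$.

The score $S$ of $e^2C_3BY$ in the direction $v$ therefore satisfies $\|S_+\|_r\le\epsilon e^{-2}$. Hence
$$\mathrm E(S-\epsilon)_+\le\epsilon^{1-r}\,\mathrm ES_+^r\le\epsilon e^{-2r}\le e^{-\epsilon}\cdot\epsilon e^{-r}.$$
Lemma 9 completes the proof. ∎

### A.5 Proofs of the corollaries

***Proof of Corollary 1.*** Suppose $X$ gives a differentially private mechanism. Take $k=\lceil p/(4\epsilon)\rceil$. By (14) and Lemma 1(a), every difference $v$ of $q$ satisfies $\Pr(\langle\theta,X\rangle\ge k\langle\theta,v\rangle)\ge e^{-p}$ for all $\theta$. Hence
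$$\|\langle\theta,X\rangle\|_p\ge\frac{k\Delta(\theta)}e\ge\frac{p\,\Delta(\theta)}{11\epsilon}.$$
So $11X$ satisfies (3), and $\mathrm M\le121\,\mathrm{OPT}$.

Conversely, suppose $X$ satisfies (3), and let $v$ be a difference of $q$. Then $pv/\epsilon\in\mathcal Z_p(X)$. By Lemma 1(b), $\Lambda^*(kv)\le3p$ for $k=p/(2\epsilon)$. In the notation of the proof of Theorem 2, (13) gives
$$\mathrm E(S-8\epsilon)_+\le(2\epsilon/p)\,e^{-p}\le\delta.$$
Since $e^\epsilon\le32$, condition (12) holds. Thus $q(d)+X^\sharp$ is $(\epsilon,\delta)$-differentially private, and $\mathrm E|X^\sharp|^2\le C\psi_n^2\,\mathrm E|X|^2$. ∎

***Proof of Corollary 2.*** Use the setting of Remark 5, and let $m=\mathrm E\|Y\|$. Let $w_1,\dots,w_N$ be a maximal subset of $\mathcal Z_p(X)$ with pairwise distances greater than $16m$. The balls $\mathcal A_i$ of radius $2m$ about the points $w_i/4$ are disjoint, and $\Pr(Y+w_i/4\in\mathcal A_i)\ge1/2$ by Markov's inequality.

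By (9) and Lemma 1(b), $K(w_i/4)\le3C_2p$. Data processing applied to the event $\mathcal A_i$ gives
$$\tfrac12\log\frac1{\Pr(Y\in\mathcal A_i)}-\log2\le3C_2p.$$
The probabilities $\Pr(Y\in\mathcal A_i)$ sum to at most one, so $N\le4e^{6C_2p}$. By maximality, the balls of radius $16m$ about the $w_i$ cover $\mathcal Z_p(X)$. ∎
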